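# Complexity, convergence and stability of weighted infinite Arnoldi methods, with an application to waveguides

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tensor infinite Arnoldi method (TIAR) of Jarlebring, Mele and Runborg reproduces $m$ steps of the infinite Arnoldi method (IAR) for a nonlinear eigenvalue problem of size $n$. We strengthen this result in three directions.

First, for a class of sparse problems that contains the waveguide eigenvalue problem, we compute the Hessenberg matrix of IAR in exact arithmetic with $m$ linear solves and $\mathcal O((n+m)m^{\tau-1})$ further operations. Here $\tau>2$ is the exponent of a matrix multiplication algorithm. The count drops to $\mathcal O(nm^{1+\varepsilon})$ once $n$ exceeds a power of $m$ that depends on $\varepsilon$. The best earlier bound known to us is $\mathcal O(nm^2+m^3)$.

Second, we show that the Ritz values of IAR can be dense in $\mathbb C$ for an entire problem without eigenvalues. We then replace the factorial weights in its inner product by constant ones. For every problem that is bounded and analytic in the unit disk and invertible at the origin, and for a generic starting vector, the Ritz values then converge to all eigenvalues in the open disk and to no other point of it. The error at a simple eigenvalue $\lambda_0$ is $o(|\lambda_0|^m)$.

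Third, we prove that a compact implementation of this constant-weight variant, due to Gao and Jiang, is backward stable when its linear solves are. No stability is claimed for the fast algorithm.

## 1. Introduction

A time-harmonic wave in a planar waveguide that is periodic in $z$ solves the Helmholtz equation $\Delta u+\kappa(x,z)^2u=0$. Leaky modes are solutions $e^{\gamma z}\hat u(x,z)$ with $\hat u$ periodic in $z$ and $\operatorname{Re}\gamma$ small and negative. Truncating the domain with Dirichlet-to-Neumann maps, discretizing, and changing the variable $\gamma$ leads to a nonlinear eigenvalue problem (NEP)
$$M(\lambda)v=0,\qquad v\in\mathbb C^n\setminus\{0\}. \tag{1.1}$$
Here $M(\lambda)=\sum_jM_j\lambda^j$ is analytic near the origin. We assume throughout that $M_0$ is invertible.

Jarlebring, Mele and Runborg [1] introduced TIAR for (1.1). Their main theorem [1, Theorem 3.2] states that TIAR reproduces IAR [2], provided that the first blocks of the basis vectors stay linearly independent. Apart from the linear solves, $m$ steps cost $\mathcal O(nm^3)$ operations in general and $\mathcal O(nm^2+\sqrt n\,m^3)$ for the waveguide. The storage is $\mathcal O(nm+m^3)$. The theorem concerns exact arithmetic, and it does not say whether the output approaches any eigenvalue.

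This paper makes three contributions.

- **Complexity** (Theorem 3.1). For problems with the sparse structure (3.1), we reproduce IAR in exact arithmetic without the independence assumption. The storage is $\mathcal O(nm+m^2)$, and the dominant work besides the solves is one rectangular matrix product. With fast matrix multiplication this is below the order $nm^2$ of Arnoldi's method. A converse reduction shows that such a product cannot be avoided.
- **Convergence** (Theorem 4.3). Let $M$ be bounded and analytic in the unit disk. With constant weights and a generic starting vector, every eigenvalue in the disk is found and no spurious limit occurs there. The convergence factor is optimal in the worst case. No normality, simplicity or gap assumption is needed. With the weights of IAR, spurious limits do occur (Proposition 4.5).
- **Rounding errors** (Theorems 5.1 and 5.3). With backward stable solves, the computed Hessenberg matrix of the constant-weight variant satisfies an exact Arnoldi relation for a nearby NEP. If $M$ is continuous on the closed disk and a rank condition holds, convergence persists down to the level of the backward error.

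Compact bases for companion-type Arnoldi methods are studied in, e.g., [4, 5]. The closest work is that of Gao and Jiang [3], on infinite GMRES [6] for parameterized linear systems, which uses constant weights. They exploit the block Toeplitz form of the Krylov matrix to reach $\mathcal O(nm^2+m^3)$ operations and $\mathcal O(nm+m^2)$ storage. They also represent the basis by one block row and a nilpotent matrix, and they observe stability in experiments. Formula (3.3) for constant weights and, up to the form of the companion operator, Algorithm 2 are theirs. Stability proofs for compact Arnoldi methods are available for quadratic problems [7, 8].

Convergence of poles has been proved for least-squares Padé approximants of normal operators [9], and for rational approximants of a sketched resolvent that are assumed to be accurate and to have no excess poles [10]. We know of no earlier theorem on the convergence of infinite Arnoldi Ritz values for general bounded analytic $M$. Our proof uses a vector form of Szegő's extremal problem; see [11] for the scalar theory.

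We write $[f]_j$ for the $j$th Taylor coefficient of $f$ and $\Pi_mf$ for its Taylor polynomial of degree $m$. The open unit disk is $\mathbb D$. The Hardy space $H^2$ has the norm $\|f\|^2=\sum_j\|[f]_j\|^2$, and $\|\cdot\|_\infty$ is the supremum over $\mathbb D$. Matrix norms are spectral norms. The matrix $\underline I$ consists of the first $m$ columns of $I_{m+1}$.

## 2. The weighted infinite Arnoldi method

Put $A:=M_0^{-1}M=I+\sum_{j\ge1}A_j\lambda^j$, and fix weights $w_j>0$ with $w_0=1$. For finitely supported sequences $\varphi=(\varphi_0,\varphi_1,\dots)$ of vectors in $\mathbb C^n$, define
$$\mathcal B_A\varphi:=\Big(-\sum_{j\ge1}A_j\varphi_{j-1},\ \varphi_0,\ \varphi_1,\dots\Big),\qquad \langle\varphi,\psi\rangle_w:=\sum_{j\ge0}w_j\,\psi_j^H\varphi_j .$$
By IAR($w$) we mean Arnoldi's method for $\mathcal B_A$ in this inner product, started from $q_1=(b,0,\dots)$ with $\|b\|=1$. It produces $\mathcal B_AQ_m=Q_{m+1}\underline H_m$. The leading $m\times m$ block of $\underline H_m$ is $H_m$.

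The *Ritz values* are the zeros of
$$p_m(\lambda):=\det(I-\lambda H_m).$$
If $H_ms=\lambda^{-1}s$ with $s\ne0$, the first block of $Q_ms$ is the *Ritz vector*.

The vectors in [1, Algorithm 1] have the blocks $\varphi_j/j!$ and are orthogonalized in the Euclidean inner product. Hence IAR and TIAR correspond to $w_j=1/(j!)^2$.

Let $x(\lambda):=A(\lambda)^{-1}b=\sum_kx_k\lambda^k$, so that
$$x_0=b,\qquad x_k=-\sum_{j=1}^kA_jx_{k-j}. \tag{2.1}$$

**Lemma 2.1 (Structure of the Krylov space).** *For every polynomial $p$ of degree at most $m$,*
$$\sum_{i=0}^m[p]_i\,\mathcal B_A^{m-i}q_1=\big([px]_m,\dots,[px]_0,0,\dots\big). \tag{2.2}$$
*The method never breaks down. Among such polynomials with $p(0)=1$, the polynomial $p_m$ minimizes*
$$J_m(p):=\sum_{j=0}^mw_{m-j}\|[px]_j\|^2 .$$

*Proof.* By (2.1) and induction, $\mathcal B_A^kq_1=(x_k,\dots,x_0,0,\dots)$. This gives (2.2). These vectors are linearly independent because $x_0\neq0$.

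If $p(0)=1$, then $\chi(z):=z^mp(1/z)$ is monic of degree $m$. The left-hand side of (2.2) is
$$\chi(\mathcal B_A)q_1=Q_{m+1}\begin{bmatrix}\chi(H_m)e_1\\ h_{2,1}\cdots h_{m+1,m}\end{bmatrix}, \tag{2.3}$$
and its squared norm is $J_m(p)$. The last entry of the coefficient vector does not depend on $\chi$. The other entries vanish when $\chi$ is the characteristic polynomial of $H_m$. ∎

## 3. Derivation of a fast equivalent algorithm

We write the problem as
$$M(\lambda)=M_0+E\operatorname{diag}(g_1(\lambda),\dots,g_r(\lambda))F,\qquad g_i(0)=0, \tag{3.1}$$
with $E\in\mathbb C^{n\times r}$ and $F\in\mathbb C^{r\times n}$. Every $M$ has this form with $r\le n^2$.

We call (3.1) *sparse* if $r=\mathcal O(n)$ and products with $E$ and $F$ cost $\mathcal O(n)$. This covers every $M$ with a fixed pattern of $\mathcal O(n)$ nonzero entries. It also covers sums of a bounded number of scalar functions times sparse matrices.

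The input includes $[g_i]_j$ and $w_j$ for $j\le m$. We count complex arithmetic operations, conjugations and square roots.

Let $X:=[x_0,\dots,x_m]$ and $\Gamma:=X^HX$, indexed from $0$. By Lemma 2.1, the Gram matrix of $\mathcal K:=[q_1,\mathcal B_Aq_1,\dots,\mathcal B_A^mq_1]$ has the entries
$$G_{i,k}=\sum_{j=0}^{\min(i,k)}w_j\,\Gamma_{i-j,k-j}. \tag{3.2}$$
Thus each diagonal of $G$ is the convolution of $w$ with the same diagonal of $\Gamma$.

Let $G=R^HR$ be the Cholesky factorization. Uniqueness of the QR factorization gives $Q_{m+1}=\mathcal KR^{-1}$. The operator $\mathcal B_A$ maps each column of $\mathcal K$ to the next one, so
$$\underline H_m=R'R_m^{-1}, \tag{3.3}$$
where $R'$ is $R$ without its first column and $R_m$ is the leading $m\times m$ block of $R$. No step in this derivation needs orthogonalization against earlier vectors. All inner products of length $n$ can therefore be collected in one matrix product.

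**Algorithm 1.**

1. Compute $x_0,\dots,x_m$ from (2.1) by online convolution.
2. Compute $\Gamma=X^HX$.
3. Compute $G$ from (3.2) with the FFT.
4. Compute $R$, $R^{-1}$ and $\underline H_m$ from (3.3).

Let $\mu(m,n)$ be the cost of multiplying an $(m+1)\times n$ matrix by an $n\times(m+1)$ matrix. Let $\tau\in(2,3]$ be such that a recursive bilinear algorithm multiplies $m\times m$ matrices in $\mathcal O(m^\tau)$ operations. Strassen's algorithm gives $\tau=\log_27$.

**Theorem 3.1 (Equivalence and complexity).** *Let (3.1) be sparse. For all weights, including those of IAR, and for all $m$ and $n$, Algorithm 1 returns the matrix $\underline H_m$ of IAR($w$) in exact arithmetic. It uses $m$ solves with $M_0$ and*
$$\mu(m,n)+\mathcal O(nm\log^2m+m^\tau)$$
*further operations. Moreover:*

1. *The further operations number $\mathcal O((n+m)m^{\tau-1})$.*
2. *For every $\varepsilon>0$ there is $\theta$ such that they number $\mathcal O(nm^{1+\varepsilon})$ whenever $n\ge m^\theta$.*
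3. *Both bounds hold with $\mathcal O(nm+m^2)$ storage, not counting the solver.*
4. *Conversely, let $m$ be even. Any algorithm that returns $\underline H_m$ for all sparse problems can multiply an $\frac m2\times(n-1)$ matrix by an $(n-1)\times\frac m2$ matrix with $\mathcal O(nm+m^\tau\log m)$ extra operations.*

*Proof.* Equivalence was shown above. In Step 1 we have $x_k=-M_0^{-1}Es_k$, where
$$(s_k)_i=\sum_{j=1}^k[g_i]_j(Fx_{k-j})_i .$$
We use the divide-and-conquer scheme of [12]. To process an interval of indices $k$, first process its left half. Then add the contribution of that half to the sums in the right half, with one FFT convolution for each $i$. Finally, process the right half. When a single index $k$ is reached, $s_k$ is complete. The convolutions cost $\mathcal O(rm\log^2m)$ in total.

Step 3 costs $\mathcal O(m^2\log m)$. In Step 4, $R$ and $R^{-1}$ are obtained together by recursion on a $2\times2$ block partition. Each call needs two calls of half the size and a bounded number of matrix products. This costs $\mathcal O(m^\tau)$.

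Splitting $X$ into square blocks gives claim 1. Lotti and Romani [13] proved that, for every $\varepsilon>0$, there is an integer $\theta\ge2$ such that an $m\times m^\theta$ matrix can be multiplied by an $m^\theta\times m$ matrix in $\mathcal O(m^{\theta+1+\varepsilon})$ operations. Splitting $X$ into blocks of $m^\theta$ rows gives claim 2. Recursive bilinear algorithms, run depth first, need work space proportional to their operands. This gives claim 3.

For claim 4, let $C_1,C_2\in\mathbb C^{(n-1)\times m/2}$. Let $x_1,\dots,x_m$ be the columns of $[C_1,C_2]$, each with a zero placed on top. Take
$$b=e_1,\qquad M(\lambda)=I-\Big(\sum_{k=1}^m\lambda^kx_k\Big)e_1^T.$$
This problem is sparse, $M_0=I$, and $x(\lambda)=e_1+\sum_k\lambda^kx_k$.

With $\hat H:=[\underline H_m,0]$ we have $R=[e_1,\hat He_1,\dots,\hat H^me_1]$. Repeated squaring, as in [14], computes this matrix in $\mathcal O(m^\tau\log m)$ operations. We then form $G=R^HR$. Since $w_0=1$, the convolutions (3.2) can be inverted in $\mathcal O(m^2\log m)$ operations. This yields $\Gamma$, which contains $C_1^HC_2$ as a block. ∎

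**Remark 3.2 (Computational performance).** The pair $(X,R)$ represents the whole basis, and a Ritz vector costs $\mathcal O(nm+m^2)$ once $s$ is known. The bound in claim 2 is within a factor $m^\varepsilon$ of the size of $X$, but its constants make it impractical. The matrix $G$ can be very ill conditioned, so Theorem 3.1 is a statement about exact arithmetic only.

## 4. Convergence of the Ritz values

In this section $M$ is bounded and analytic in $\mathbb D$. Unless stated otherwise, $w_j=1$ for all $j$, so that $J_m(p)=\|\Pi_m(px)\|^2$. A disk of radius $\varrho$ is treated by scaling $\lambda$, or equivalently with the weights $w_j=\varrho^{-2j}$. The normalization of $b$ plays no role here.

For an eigenvalue $\lambda_0\in\mathbb D$, let $\nu(\lambda_0)$ be the order of the pole of $M^{-1}$ at $\lambda_0$. We call $b$ *generic* if $x$ has a pole of order $\nu(\lambda_0)$ at every eigenvalue $\lambda_0\in\mathbb D$. The exceptional vectors lie in the kernels of the leading Laurent coefficients of $A^{-1}$. These are countably many proper subspaces, so almost every $b$ is generic.

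### 4.1. An extremal problem

The minimization in Lemma 2.1 has a limit problem, posed on the set
$$\mathcal S:=\{f\in H^2:\ f(0)=b,\ \ A(\lambda)f(\lambda)\in\operatorname{span}(b)\text{ for all }\lambda\in\mathbb D\}.$$

**Lemma 4.1 (The extremal function).** *The set $\mathcal S$ has a unique element $f_*$ of minimal norm, and $f_*$ has no zero in $\mathbb D$. Furthermore, $Af_*=p_*b$ for a scalar function $p_*\in H^2$ with $p_*(0)=1$. The zeros of $p_*$ in $\mathbb D$ are the poles of $x$, with the same orders.*

*Proof.* The set $\mathcal S$ is closed and convex. It contains the bounded function $\operatorname{adj}(A)b$. Hence $f_*$ exists and is unique.

Suppose $f_*(a)=0$ with $a\in\mathbb D$. Then $a\ne0$, and
$$a\,\frac{1-\bar a\lambda}{a-\lambda}\,f_*(\lambda)$$
belongs to $\mathcal S$ and has norm $|a|\,\|f_*\|<\|f_*\|$. This is a contradiction.

The function $p_*:=b^HAf_*/\|b\|^2$ lies in $H^2$ and satisfies $Af_*=p_*b$. Thus $x=f_*/p_*$, and the last claim follows because $f_*$ has no zeros. ∎

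The next lemma allows $A$ to be perturbed, which we need in section 5.

**Lemma 4.2 (Convergence of near minimizers).** *Let $A^{(k)}$ be bounded and analytic in $\mathbb D$, with $A^{(k)}(0)=I$ and $\|A^{(k)}-A\|_\infty\to0$. Let $m_k\to\infty$, and let $p^{(k)}$ be polynomials of degree at most $m_k$ with $p^{(k)}(0)=1$. Put*
$$f^{(k)}:=\Pi_{m_k}\big(p^{(k)}(A^{(k)})^{-1}b\big),\qquad t^{(k)}:=A^{(k)}f^{(k)}-p^{(k)}b .$$
*If $\limsup\|f^{(k)}\|\le\|f_*\|$, then $f^{(k)}\to f_*$, $p^{(k)}\to p_*$ and $t^{(k)}\to0$ in $H^2$. Moreover,*
$$\|t^{(k)}(\lambda)\|\le\|t^{(k)}\|\,\frac{|\lambda|^{m_k+1}}{\sqrt{1-|\lambda|^2}},\qquad\lambda\in\mathbb D. \tag{4.1}$$

*Proof.* By construction,
$$\Pi_{m_k}(A^{(k)}f^{(k)})=p^{(k)}b. \tag{4.2}$$
Hence $\Pi_{m_k}t^{(k)}=0$, and the Cauchy–Schwarz inequality gives (4.1).

Let $f$ be the weak limit of a subsequence of $f^{(k)}$. Each Taylor coefficient converges along this subsequence. So $f(0)=b$, and by (4.2) every coefficient of $Af$ is a multiple of $b$. Thus $f\in\mathcal S$ and $\|f\|\le\|f_*\|$, which forces $f=f_*$.

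The bounded sequence $f^{(k)}$ therefore converges weakly to $f_*$. The bound on the norms makes the convergence strong. It follows that $A^{(k)}f^{(k)}\to p_*b$ in $H^2$. The orthogonal projections $\Pi_{m_k}$ tend strongly to the identity, so (4.2) gives $p^{(k)}\to p_*$ and $t^{(k)}\to0$. ∎

### 4.2. The convergence theorem

**Theorem 4.3 (Convergence without spurious limits).** *Let $M$ be bounded and analytic in $\mathbb D$, let $w_j=1$, and let $b$ be generic. Fix $\rho\in(0,1)$ such that no eigenvalue has modulus $\rho$.*

*For all large $m$, the Ritz values in $|\lambda|\le\rho$ split into groups, one for each eigenvalue $\lambda_0$ in that disk. The group of $\lambda_0$ has exactly $\nu=\nu(\lambda_0)$ members, counted with multiplicity. As $m\to\infty$, each member $\lambda$ and its Ritz vector $v$ satisfy*
$$|\lambda-\lambda_0|=o\big(|\lambda_0|^{m/\nu}\big),\qquad \frac{\|M(\lambda)v\|}{\|v\|}=o\big(|\lambda_0|^m\big).$$

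*Proof.* Put $f_m:=\Pi_m(p_mx)$ and $t_m:=Af_m-p_mb$. Lemma 2.1, with the competitor $\Pi_mp_*$, gives
$$\|f_m\|\le\|\Pi_mf_*\|\le\|f_*\|.$$
So Lemma 4.2 applies with $A^{(k)}=A$. In particular, $p_m\to p_*$ and $f_m\to f_*$ uniformly on $|\lambda|\le\rho$. Hurwitz's theorem and Lemma 4.1 give the groups and show that each group tends to its eigenvalue. Lemma 4.1 also shows that $\|f_m(\lambda)\|$ is bounded away from zero on this disk for large $m$.

Let $\lambda$ belong to the group of $\lambda_0$. Since $p_m(\lambda)=0$, we have $A(\lambda)f_m(\lambda)=t_m(\lambda)$. Near $\lambda_0$, the smallest singular value of $A(\lambda)$ is at least a positive constant times $|\lambda-\lambda_0|^\nu$. By (4.1),
$$|\lambda-\lambda_0|^\nu\le C\,\|t_m\|\,|\lambda|^m .$$
This first gives $|\lambda-\lambda_0|=\mathcal O(\rho^{m/\nu})$. Since $\lambda_0\ne0$, it follows that $|\lambda|^m=\mathcal O(|\lambda_0|^m)$. The eigenvalue estimate now follows from $\|t_m\|\to0$.

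For the Ritz vector, put $\tilde p(\zeta):=p_m(\zeta)/(1-\zeta/\lambda)$ and $\tilde\chi(z):=z^{m-1}\tilde p(1/z)$. The matrix $H_m$ is unreduced Hessenberg, so its eigenspace for $1/\lambda$ is spanned by $s=\tilde\chi(H_m)e_1$. Moreover, $Q_ms=\tilde\chi(\mathcal B_A)q_1$. By (2.2), the first block of this vector is
$$[\tilde px]_{m-1}=\sum_{j=0}^{m-1}\lambda^{j-m+1}[p_mx]_j=\lambda^{1-m}\big(f_m(\lambda)-[f_m]_m\lambda^m\big).$$
We may thus take $v=f_m(\lambda)-[f_m]_m\lambda^m$. Convergence in $H^2$ implies $[f_m]_m\to0$. Hence $\|v\|$ is bounded away from zero, and
$$A(\lambda)v=t_m(\lambda)-\lambda^mA(\lambda)[f_m]_m=o(|\lambda_0|^m).\qquad∎$$

**Remark 4.4 (Optimality of the factor).** The first $m$ steps use only $M_0,\dots,M_m$. No method based on these data has a convergence factor better than $|\lambda_0|$ uniformly over bounded problems.

To see this, let $0<|\lambda_0|<1$ and $\eta=(1-|\lambda_0|)/2$. The scalar functions $\lambda_0-\lambda\pm\eta\lambda^{m+1}$ are bounded by $3$ and share these data. By Rouché's theorem, each has exactly one zero $\lambda_\pm$ in $\mathbb D$. From $\lambda_\pm=\lambda_0\pm\eta\lambda_\pm^{m+1}$ we get $|\lambda_\pm|\le(1+|\lambda_0|)/2$, and then
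$$\lambda_\pm=\lambda_0\pm\eta\lambda_0^{m+1}(1+o(1)).$$
Any method errs by at least $\eta|\lambda_0|^{m+1}(1-o(1))$ on one of the two problems.

Theorem 4.3 fails for the weights of IAR. The proof of the following result is in Appendix A.

**Proposition 4.5 (Spurious limits for factorial weights).** *Suppose $w_j^{1/j}\to0$, as is the case for IAR. There are an entire $2\times2$ function $M$ with $\det M\equiv1$ and a generic $b$ such that every complex number is a limit point of the Ritz values of IAR($w$).*

## 5. Rounding errors

We keep $w_j=1$ and assume that the functions $g_i$ in (3.1) are bounded and analytic in $\mathbb D$.

### 5.1. Backward stability

For constant weights, the $j$th block row of $Q_{m+1}$ has the form $UN^j$ with $N$ strictly upper triangular [3, Theorem 4.1]. The Arnoldi process can then be run on the columns of
$$V=\begin{bmatrix}U\\N\end{bmatrix},\qquad U\in\mathbb C^{n\times(m+1)},\quad N\in\mathbb C^{(m+1)\times(m+1)}.$$

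**Algorithm 2** (after [3, section 4]). Start from $V=0$ and set $Ue_1=b/\|b\|$. For $k=1,\dots,m$:

1. Form $v_j=N^{j-1}e_k$, $j=1,\dots,k$, by repeated multiplication.
2. Form $s_i=(FU)_{i,:}\sum_{j=1}^k[g_i]_jv_j$ for $i=1,\dots,r$, and solve $M_0y_k=-Es$.
3. Orthonormalize $\begin{bmatrix}y_k\\e_k\end{bmatrix}$ against the first $k$ columns of $V$ by modified Gram–Schmidt. The result is column $k+1$ of $V$, and the coefficients form column $k$ of $\underline H_m$.

The matrix $N$ stays strictly upper triangular, also in floating point arithmetic. If (3.1) is sparse and has $\ell$ distinct functions $g_i$, the algorithm needs $m$ solves, $\mathcal O(nm^2+\ell m^3+m^4)$ further operations and $\mathcal O(nm+m^2)$ storage.

From now on, $b$ denotes the stored vector $Ue_1$. Put
$$Y:=-\sum_{j=1}^mA_jUN^{j-1}\underline I .$$
In exact arithmetic, $Y=[y_1,\dots,y_m]$, and the following bounds hold with $\epsilon=0$:
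$$\|V^HV-I\|\le\epsilon,\qquad \left\|V\underline H_m-\begin{bmatrix}Y\\ \underline I\end{bmatrix}\right\|\le\epsilon. \tag{5.1}$$
Lemma 5.2 below supplies $\epsilon$ in floating point arithmetic. We first show that (5.1) can be traced back to a perturbation of the NEP itself.

**Theorem 5.1 (Backward error).** *Let $N$ be strictly upper triangular and $\underline H_m$ upper Hessenberg, and suppose (5.1) holds with $\epsilon\le1/(200m)$. Then $\underline H_m$ is unreduced. There are a matrix polynomial $\Delta A$ with $\Delta A(0)=0$ and a basis $Q$ with first column $(b,0,\dots)$ such that*
$$\mathcal B_{A+\Delta A}\,Q\underline I=Q\underline H_m,\qquad \|\Delta A\|_\infty\le6m^{5/2}\|A\|_\infty\,\epsilon,\qquad \|Q^HQ-I\|\le56m\,\epsilon .$$

*Proof.* Write $N=\begin{bmatrix}0&S\\0&0\end{bmatrix}$ with $S\in\mathbb C^{m\times m}$. Let $T$ be the upper triangular matrix formed by the last $m$ rows of $\underline H_m$. By (5.1), $\|ST-I\|\le\epsilon$ and $\|S\|\le\sqrt{1+\epsilon}$. So $T$ is invertible, and $T^{-1}=(ST)^{-1}S$ satisfies $\|T^{-1}-S\|\le2\epsilon$.

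Let $\tilde N$ be $N$ with $S$ replaced by $T^{-1}$. It is strictly upper triangular, and
$$\tilde N\underline H_m=\underline I,\qquad\|\tilde N-N\|\le2\epsilon .$$
The matrix $D:=U^HU+\tilde N^H\tilde N-I$ then satisfies $\|D\|\le7\epsilon$. Each of $U$, $N$ and $\tilde N$ has norm at most $1+3\epsilon$. Hence the product of at most $m+1$ such norms is at most $2$.

Let $Q$ have the block rows $U\tilde N^j$, $j\ge0$. Its first column is $(b,0,\dots)$. Since $\tilde N^{m+1}=0$, a telescoping sum gives
$$Q^HQ-I=\sum_{j=0}^m(\tilde N^j)^HD\tilde N^j .$$
The norm of this matrix is at most $28(m+1)\epsilon\le56m\epsilon<1/2$.

Only the first $m$ block rows of $Q\underline I$ are nonzero. They form a matrix $W\in\mathbb C^{nm\times m}$ of full column rank, whose pseudoinverse satisfies $\|W^+\|\le2$.

Consider the residual
$$Z:=U\underline H_m+\sum_{j=1}^mA_jU\tilde N^{j-1}\underline I=(U\underline H_m-Y)+\sum_{j=1}^mA_jU(\tilde N^{j-1}-N^{j-1})\underline I .$$
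We have $\|A_j\|\le\|A\|_\infty$, $\|A\|_\infty\ge1$ and $\|U(\tilde N^{j-1}-N^{j-1})\|\le4(j-1)\epsilon$. Hence $\|Z\|\le3m^2\|A\|_\infty\epsilon$.

Define
$$[\Delta A_1,\dots,\Delta A_m]:=-ZW^+,\qquad \Delta A(\lambda):=\sum_{j=1}^m\Delta A_j\lambda^j .$$
Then $\|\Delta A\|_\infty\le\sqrt m\,\|ZW^+\|$, which is the stated bound. Since $W^+W=I$,
$$-\sum_{j=1}^m(A_j+\Delta A_j)U\tilde N^{j-1}\underline I=U\underline H_m .$$
This is the first block row of the Arnoldi relation. The remaining rows read $U\tilde N^{j-1}\underline I=U\tilde N^j\underline H_m$, and they hold because $\tilde N\underline H_m=\underline I$. ∎

Let $\mathbf u$ be the unit roundoff, and put
$$K:=\|M_0^{-1}\|\big(\|M_0\|+\|E\|\,\|F\|\max_i\|g_i\|_\infty\big).$$
Both $\|A\|_\infty$ and the condition number of $M_0$ are at most $K$.

We use the standard floating point model, without overflow or underflow. We assume that products with $E$ and $F$ have normwise errors, and that solves with $M_0$ have normwise backward errors, bounded by $\mathbf u$ times a polynomial in $n$ and $r$. The next lemma is proved in Appendix B.

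**Lemma 5.2 (Size of the local errors).** *There is a polynomial $P$, independent of $M$ and $b$, with the following property. If $\epsilon:=P(m,n,r,K)\mathbf u\le1/(200m)$, then the computed output of Algorithm 2 satisfies (5.1).*

In particular, the backward error does not depend on the conditioning of the Krylov matrix or of the eigenvalues.

### 5.2. Convergence in finite precision

The perturbation in Theorem 5.1 changes with $m$, so we need a version of Theorem 4.3 that is uniform in it.

**Theorem 5.3 (Convergence with rounding errors).** *Let $M$ be analytic in $\mathbb D$ and continuous on $\overline{\mathbb D}$. Suppose that*
$$\operatorname{rank}\,[A(\lambda),\,b]=n\qquad\text{for all }|\lambda|\le1, \tag{5.2}$$
*and let $\rho$ be as in Theorem 4.3. There are $m_0$, $\delta_0>0$ and $C$, depending only on $M$, $b$ and $\rho$, such that the following holds.*

*Let $m\ge m_0$, and let $\underline H_m$ satisfy the Arnoldi relation of Theorem 5.1 with $\|\Delta A\|_\infty\le\delta$ and $\|Q^HQ-I\|\le\delta$, where $\delta\le\delta_0$. Then the zeros of $\det(I-\lambda H_m)$ in $|\lambda|\le\rho$ form groups as in Theorem 4.3, and*
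$$|\lambda-\lambda_0|^{\nu(\lambda_0)}\le C\big(|\lambda_0|^m+\delta\big).$$

*Proof.* We use the Bézout property of the disk algebra [11]: finitely many of its elements without a common zero in $\overline{\mathbb D}$ generate the unit ideal. By (5.2), it applies to the $n\times n$ minors of $[A,b]$. Combining the corresponding adjugates gives bounded analytic functions $W$ and $z$ with
$$AW+bz^T=I .$$
Then $A^{-1}=W+xz^T$, so $b$ is generic.

Put $\tilde A:=A+\Delta A$. For $\delta\|W\|_\infty<1$, define $\tilde f:=(I+W\Delta A)^{-1}f_*$. Then $\tilde f(0)=b$ and
$$\tilde A\tilde f=A(I+W\Delta A)\tilde f+b\,z^T\Delta A\,\tilde f=\tilde p\,b,\qquad \tilde p:=p_*+z^T\Delta A\,\tilde f .$$
Let $\tilde J_m$ be the functional of Lemma 2.1 for $\tilde A$. Since $\tilde p(0)=1$,
$$\min\tilde J_m\le\tilde J_m(\Pi_m\tilde p)=\|\Pi_m\tilde f\|^2\le\frac{\|f_*\|^2}{(1-\delta\|W\|_\infty)^2}.$$

Let $p:=\det(I-\lambda H_m)$ and $f:=\Pi_m(p\tilde A^{-1}b)$. Identity (2.3) holds for $\tilde A$ and $Q$, and $p$ minimizes the norm of the coefficient vector there. Since $\|Q^HQ-I\|\le\delta$,
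$$\|f\|^2=\tilde J_m(p)\le\frac{1+\delta}{1-\delta}\,\min\tilde J_m .$$

Lemma 4.2 therefore applies to every sequence of instances with $m\to\infty$ and $\delta\to0$. So for suitable $m_0$ and $\delta_0$, the functions $f$, $p$ and $t:=\tilde Af-pb$ are as close as we like to $f_*$, $p_*$ and $0$ in $H^2$. This gives the groups, and it gives positive upper and lower bounds for $\|f(\lambda)\|$ on $|\lambda|\le\rho$.

At a zero $\lambda$ of $p$ we have $A(\lambda)f(\lambda)=t(\lambda)-\Delta A(\lambda)f(\lambda)$. As in the proof of Theorem 4.3, this implies
$$|\lambda-\lambda_0|^\nu\le C(|\lambda|^m+\delta).$$
If $|\lambda|^m\le\delta$, we are done. Otherwise $|\lambda-\lambda_0|=\mathcal O(\rho^{m/\nu})$, and so $|\lambda|^m=\mathcal O(|\lambda_0|^m)$. ∎

Condition (5.2) says that no left null vector of $A(\lambda)$ with $|\lambda|\le1$ is orthogonal to $b$. It requires geometric multiplicity one. By Theorem 5.1 and Lemma 5.2, $\delta$ is at most $\mathbf u$ times a polynomial in $m$, $n$, $r$ and $K$. Theorem 5.3 concerns the exact eigenvalues of the computed matrix $H_m$.

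## 6. Adaption to waveguides

We use the discretization of [1], with $n=n_xn_z+2n_z$ and $n_x$ proportional to $n_z$. The region of interest is
$$\Omega=\{\gamma:\ \operatorname{Re}\gamma<0,\ -2\pi<\operatorname{Im}\gamma<0\}.$$
Choose a shift $\gamma_0\in\Omega$ that is not an eigenvalue. The Cayley transformation $\lambda=(\gamma-\gamma_0)/(\gamma+\bar\gamma_0)$ maps the left half-plane onto $\mathbb D$.

The transformed problem $\tilde M$ in [1, section 4.1] is a sparse quadratic matrix polynomial plus two blocks of size $n_z$. The FFT diagonalizes these blocks, and their diagonal entries are $(1-\lambda)s_{\pm,j}(\gamma)$, where
$$s_{\pm,j}=\operatorname{sign}(\operatorname{Im}\beta_{\pm,j})\,i\sqrt{\beta_{\pm,j}},\qquad\beta_{\pm,j}=(\gamma+2\pi ij)^2+\kappa_\pm^2,\qquad\kappa_\pm\in\mathbb R.$$
Hence $\tilde M$ has a sparse form (3.1) with $r=2n+2n_z$ and $\ell\le2n_z+2$. The required Taylor coefficients cost $\mathcal O(n_zm)$ by the recurrence in [1, Appendix C].

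On $\Omega$ we have $\operatorname{Im}\beta_{\pm,j}=2\operatorname{Re}\gamma\,(\operatorname{Im}\gamma+2\pi j)\ne0$, so $s_{\pm,j}$ is analytic there. The function $(1-\lambda)^2\beta_{\pm,j}$ is a polynomial in $\lambda$. It has no zero in $\mathbb D$, because the zeros of $\beta_{\pm,j}$ are purely imaginary. Its square roots are therefore analytic in $\mathbb D$ and continuous on $\overline{\mathbb D}$.

Thus $\tilde M$ extends from the image of $\Omega$ to a function that is analytic in $\mathbb D$ and continuous on $\overline{\mathbb D}$. The results of sections 3 to 5 apply to this extension and give the following.

**Corollary 6.1 (The waveguide eigenvalue problem).** *The following statements hold for the discretized waveguide problem. Operation counts exclude the $m$ solves with $\tilde M(0)$.*

1. *In exact arithmetic, the Hessenberg matrix of IAR and TIAR can be computed in $\mathcal O((n+m)m^{\tau-1})$ operations, and in $\mathcal O(nm^{1+\varepsilon})$ operations if $n\ge m^{\theta}$ with $\theta=\theta(\varepsilon)$.*
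2. *For constant weights and generic $b$, every eigenvalue $\gamma_*\in\Omega$ is approximated in exact arithmetic with error*
$$o\left(\left|\frac{\gamma_*-\gamma_0}{\gamma_*+\bar\gamma_0}\right|^{m/\nu}\right),$$
*where $\nu$ is the order of the corresponding pole of $\tilde M^{-1}$. The Ritz values have no other limit point in $\Omega$.*
3. *For constant weights, Algorithm 2 is backward stable under the assumptions of Lemma 5.2. It needs $\mathcal O(nm^2)$ operations if $m=\mathcal O(\sqrt n)$.*

## 7. Concluding remarks and outlook

For sparse problems, the arithmetic cost of reproducing IAR is essentially that of its linear solves and one rectangular matrix product. The choice of inner product turns out to matter for convergence. Factorial weights permit spurious limits anywhere in the plane. Constant weights give convergence throughout the unit disk and admit a backward stable implementation.

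The speed and the stability belong to two different algorithms, and we do not know a stable method with $o(nm^2)$ operations for this class of problems. The constants in Theorems 4.3 and 5.3 depend on the problem, and we have not shown that they are uniform under mesh refinement. The results here are theoretical, and a numerical comparison of the two weightings remains to be done.

## Appendix A. Proof of Proposition 4.5

The construction is modeled on Perron's example of a Padé sequence with dense poles; see [15]. Take
$$M=\begin{bmatrix}1&0\\-g&1\end{bmatrix},\qquad b=e_1,\qquad g(0)=0,$$
so that $x=(1,g)^T$. There are no eigenvalues, so $b$ is generic. Let $z_1,z_2,\dots$ be a dense sequence of nonzero complex numbers. We choose the coefficients of $g$ in stages. The polynomial $p_m$ depends only on $\Pi_mg$.

At stage $k$, suppose that $h=\Pi_dg$ has been fixed, with $d=0$ at the first stage. Put $z=z_k$. For large $m$, set
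$$\epsilon_m:=\max_{0\le i\le d+1}w_{m-i}^{1/(2m)},\qquad a:=\epsilon_m^{m/2},\qquad [g]_j:=az^{-j}\quad(d<j\le m).$$
Then $\epsilon_m\to0$, so we may assume $a\le1$. Constants $C$ below do not depend on $m$.

For $p=1-\lambda/z$, the polynomial $\Pi_m(px)$ has degree at most $d+1$ and coefficients bounded by $C$. Lemma 2.1 gives $J_m(p_m)^{1/2}\le C\epsilon_m^m$. The terms of $J_m$ with weights $w_0,\dots,w_d$ then show that
$$|[p_mg]_m|\le C\epsilon_m^m,\qquad |[p_m]_i|\le C\epsilon_m^m\quad(m-d\le i\le m).$$
We also have the identity
$$[p_mg]_m=az^{-m}p_m(z)+\sum_{i=m-d}^m[p_m]_i\big([h]_{m-i}-az^{i-m}\big).$$
Together these give $|p_m(z)|\le C|z|^m\epsilon_m^{m/2}$. Thus $|p_m(z)|^{1/m}\to0$.

Suppose that every zero $\zeta$ of $p_m$ satisfied $|\zeta-z|\ge1/k$. Since $p_m(0)=1$ and $\deg p_m\le m$, we would get
$$|p_m(z)|=\prod_\zeta\frac{|\zeta-z|}{|\zeta|}\ge(1+k|z|)^{-m}.$$
So for all large $m$ there is a Ritz value within $1/k$ of $z_k$.

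For large $m$ we also have $|[g]_j|^{1/j}\le\epsilon_m^{1/2}/|z|\le1/k$ for $d<j\le m$. Fix an $m$ with both properties, and start the next stage with $d=m$. The resulting function $g$ is entire, and every complex number is a limit point of its Ritz values. ∎

## Appendix B. Proof of Lemma 5.2

We use Björck's theorem on modified Gram–Schmidt [16], [17, Theorem 19.13]. For a matrix $W$ of full column rank, the computed factors satisfy
$$\|W-\hat V\hat R\|\le c\,\mathbf u\|W\|,\qquad\|\hat V^H\hat V-I\|\le c\,\mathbf u\operatorname{cond}(W),$$
provided that $c\,\mathbf u\operatorname{cond}(W)$ is small. Here $c$ is a polynomial in the dimensions. Complex arithmetic changes only the constants [17, section 3.6].

We argue by induction on $k$. Suppose that the first $k$ computed columns $V_k$ satisfy $\|V_k^HV_k-I\|\le1/(200m)$. For $k=1$ this follows from the normalization.

The corresponding parts of $U$ and of the powers of $N$ then have norm at most $2$. Each multiplication in Step 1 commits an error of at most $\mathbf u$ times a polynomial in $m$. This error is propagated only by powers of $N$. In Step 2 we have $|[g_i]_j|\le\|g_i\|_\infty$ and $\operatorname{cond}(M_0)\le K$.

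The standard error bounds for sums, products and backward stable solves now apply. They show, for $i\le k$, that the computed vector $\hat y_i$ satisfies
$$\|\hat y_i\|\le P_1,\qquad\|\hat y_i-Ye_i\|\le P_1\mathbf u,$$
where $P_1$ is a fixed polynomial in $m$, $n$, $r$ and $K$.

Let $\hat Y=[\hat y_1,\dots,\hat y_k]$, and let $b^0$ be the input vector, which has unit norm to working accuracy. Up to zero rows, the first $k+1$ columns of $V$ result from modified Gram–Schmidt applied to
$$W=\begin{bmatrix}b^0&\hat Y\\0&I_k\end{bmatrix}=\begin{bmatrix}I_n&\hat Y\\0&I_k\end{bmatrix}\begin{bmatrix}b^0&0\\0&I_k\end{bmatrix}.$$
The first factor and its inverse have norm at most $1+\|\hat Y\|$. Hence $\|W\|$ and $\operatorname{cond}(W)$ are at most $4(1+\sqrt m\,P_1)^2$.

Björck's theorem, applied to all of $W$, gives both bounds in (5.1) for the first $k$ steps with $\epsilon=P\mathbf u$. The polynomial $P$ is the same for every $k\le m$. Since $P\mathbf u\le1/(200m)$, the induction continues. ∎
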